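# Backward Correction for Forward Super-Resolution: How Can Generators of Any Depth Be Learned from Imperfect Images?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generator has the *forward super-resolution* property if each hidden layer, read through a linear map, is the image at some resolution. Allen-Zhu and Li proved that such generators are learnable when the depth is constant, the activations are sparse and the data are realizable. They left open the agnostic case, where every layer can amplify the errors of the previous ones.

We show that this compounding can be avoided at any depth and without sparsity. Suppose the data are within Wasserstein distance $\eta$ of a ReLU generator with well-conditioned read-outs, whose multi-layer Jacobians have norm at most $K$ and whose pre-activations are not concentrated at zero. Given a sampler for the coarsest resolution, and for $\eta$ below an inverse-polynomial threshold, our polynomial-time algorithm has error $K\eta$ on most inputs, up to a factor polynomial in dimension and depth. For orthonormal read-outs it needs only the *moments of degree at most four of adjacent resolutions*. It therefore tolerates random noise of any polynomial magnitude, even if each training image reveals just four pixels. The mechanism is backward correction: after proposing a finer image, the generator revises the earlier ones by gradient descent on one quartic discriminator. Under a standard cryptographic assumption, the error $K\eta$ is optimal up to the polynomial factor.

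# 1 Introduction

Many successful image generators work from coarse to fine. Allen-Zhu and Li [1] proposed an explanation: when every hidden layer is visible as a low-resolution image, a deep generator can be learned one layer at a time. They proved this for a GAN, assuming $O(1)$ layers, sparse activations, and data produced exactly by the target network.

Real data are never produced exactly by the target. As they point out [1, Section 5], their analysis absorbs only very small noise, because coarse errors travel to all finer resolutions. They ask for an agnostic theory, and suggest that it should rest on *backward feature correction* [2], in which higher layers repair lower ones. Existing results do not supply such a theory.

- Most provable algorithms for ReLU generators and GANs treat *one or two layers* [3, 4, 5]. For general networks, fooling every small discriminator need not imply learning the distribution [6].
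- Hierarchies of polynomial depth are learnable when the intermediate labels are *exact and Boolean* [7]. There, thresholding erases small errors. Continuous activations have no such reset.
- Layer-by-layer Lipschitz bounds lose the *product* of the per-layer constants. This can be exponential in the depth even when the target is insensitive to perturbations.
- Stability of the target does not obviously help. In imitation learning, every smooth deterministic learner can suffer exponential compounding although the expert is stable [8].

(Appendix A discusses further work and the origins of our tools.)

In this paper we prove that *a polynomial-time learner need amplify errors only as much as the target itself does*, up to polynomial factors. This has three consequences.

1. **Agnostic learning at any depth.** Adversarial misspecification of inverse-polynomial size can be tolerated.
2. **Large random noise.** The noise may be polynomially larger than the signal.
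3. **One discriminator.** For the generators in our class with orthonormal read-outs, matching the coarsest resolution and fooling one quartic discriminator implies closeness in Wasserstein distance.

To our knowledge, none of these was known for ReLU generators of unbounded depth. Our learner is improper: its generator is a polynomial-time optimization procedure, and its backward correction acts on activations rather than weights.

## 1.1 Stability: A Property of the Whole Network

Our main assumption concerns compositions of layers.

> **Stability (see Section 2.1 for the formal statement).** On a typical input, a small change to the image at one resolution changes the image at any finer resolution by at most $K$ times as much.

A network that fits the data need not inherit this property. Suppose the target is the constant $1$ at every level. The layer $x\mapsto\mathsf{ReLU}(2x-1)$ fits the data perfectly, but $L$ copies of it send $1+\eta$ to $1+2^L\eta$. A norm constraint repairs this example. In general, however, a stable target may have expanding layers, and stability is a non-convex constraint that couples all of them.

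We therefore never search for a stable network. We learn a discriminator that recognizes consistent pairs of adjacent images, and we keep the whole generated sequence acceptable to it. Near the true sequence, every acceptable sequence nearly obeys the *true* layer equations. The stability of the *true* network then controls the error.

# 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal W_2$ for the 2-Wasserstein distance. A *pyramid* is a sequence $x=(x_0,\dots,x_L)$ of images, each padded to lie in $\mathbb R^d$. Its norm is that of the concatenation. Running times count arithmetic operations, and all numerical tolerances are inverse polynomial.

## 2.1 The Target Distribution

The target distribution $\mathcal D^\star$ is the law of the pyramid $X^\star$ given by $X^\star_0\sim\mu_0$ and

$$t_\ell=\mathbf V_\ell X^\star_{\ell-1}-b_\ell,\qquad X^\star_\ell=\mathbf W_\ell\,\mathsf{ReLU}(t_\ell)\qquad(\ell\in[L]).$$

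The weights are unknown, and $\mu_0$ is arbitrary.

**Setting 2.1.** *Each read-out $\mathbf W_\ell\in\mathbb R^{d\times m_\ell}$ has full column rank. The norms $\|\mathbf W_\ell\|$, $\|\mathbf W_\ell^+\|$, $\|\mathbf V_\ell\|$ and $\|b_\ell\|$ are at most $B$, and $\|X^\star_\ell\|\le B$ almost surely for $0\le\ell\le L$.*

The hidden layer equals $\mathbf W_\ell^+X^\star_\ell$. So it makes no difference whether the next layer reads the image or, as in [1], the hidden layer. Our $X_0^\star$ is the lowest resolution of [1]. We assume no sparsity and no bound on correlations, and the weights need not be identifiable.

We call the read-outs *non-obtuse* if the columns of each $\mathbf W_\ell$ have non-negative inner products. This includes the orthonormal read-outs of [1] and all entrywise non-negative ones.

**Definition 2.2** (regular input). Let $\mathbf J_\ell=\mathbf W_\ell\,\mathrm{diag}(\mathbb 1_{t_\ell>0})\,\mathbf V_\ell$ and $K\ge1$. An input is *$(\gamma,K)$-regular* if

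$$|t_{\ell,i}|\ge\gamma\ \text{ for all }\ell,i,\qquad\|\mathbf J_\ell\mathbf J_{\ell-1}\cdots\mathbf J_k\|\le K\ \text{ for all }k\le\ell .$$

Let $p(\gamma,K)$ be the probability that $X_0^\star$ is not regular.

Theorem 4.1 holds for every target, with $p(\gamma,K)$ in its failure probability. For Wasserstein guarantees we use the following.

**Assumption 2.3.** *For some $\kappa\ge1$, we have $p(\gamma,K)\le\kappa(\gamma+1/K)$ for all $\gamma>0$ and $K\ge1$.*

The term $\kappa\gamma$ is a two-sided counterpart of the anti-concentration condition in [1, Assumption B.1].

**Examples.**

- *Constant depth.* Here $K=B^{2L}$ is automatically polynomial.
- *Boolean circuits of any depth.* Compute NOR gates by $\mathsf{ReLU}(1-2s-2s')$. Follow each layer of gates by two layers of negations $\mathsf{ReLU}(1-2s)$. Two consecutive negations have zero Jacobian, so every Boolean input is $(1,\mathsf{poly}(d))$-regular. This remains true if each layer is hidden behind an unknown rotation.
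- *Random weights.* Let $\mathbf W_\ell=\mathbf I$, with independent $\mathcal N(0,2/d)$ weights and $\mathcal N(0,1)$ biases. Sign symmetry of each neuron gives $\mathbb E\|\mathbf J_\ell\cdots\mathbf J_k\|_F^2=d$. Hence $\mathbb E\,p(\gamma,K)\le dL\gamma+dL^2/K^2$, although for large $d$ the product $\prod_\ell\|\mathbf V_\ell\|$ is exponential in $L$. (The bound $B$ is a separate requirement.)

## 2.2 The Learner

The learner receives its data in one of two forms.

- **Model I (agnostic samples).** It sees independent pyramids from an arbitrary distribution $\mathcal D$ with $\mathcal W_2(\mathcal D,\mathcal D^\star)\le\eta$.
- **Model II (moments only).** The read-outs are non-obtuse. For each $\ell$, the learner is told the moments of $(X^\star_{\ell-1},X^\star_\ell)$ of degree at most four, each with an arbitrary error of at most $\eta^2$.

It also has a *base sampler*, whose law $\hat\mu_0$ is close to $\mu_0$ in $\mathcal W_2$. It outputs a map $G$ from base images to pyramids. We write $G_\#\hat\mu_0$ for the generated distribution.

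Some access to $\mu_0$ is necessary, since $\mu_0$ is arbitrary. If $\mu_0$ is close to a Gaussian, the learner builds the sampler itself (Fact E.1). If the coarsest level exactly follows the first-layer model of [1] and clean samples of it are available, their theorem for one layer provides a sampler.

## 2.3 Theorem Statement

**Theorem 2.4.** *Assume Setting 2.1 and Assumption 2.3, and let $\alpha\in(0,1)$. There is a tolerance $\zeta=1/\mathsf{poly}(d,L,B,\kappa,1/\alpha)$ such that the following hold, given a base sampler with $\mathcal W_2(\hat\mu_0,\mu_0)\le\zeta$.*

*(a) (Agnostic learning.) Given samples from any $\mathcal D$ with $\mathcal W_2(\mathcal D,\mathcal D^\star)\le\zeta$, one can learn $G$ with $\mathcal W_2(G_\#\hat\mu_0,\mathcal D)\le\alpha$, with probability $0.99$. Training and sampling take time $\mathsf{poly}(1/\zeta)$.*

*(b) (Large noise.) Suppose also that the read-outs are non-obtuse and that the images under $\mathcal D$ have norm at most $B$. Then (a) holds in time $\mathsf{poly}(1/\zeta,v)$ when each pyramid is seen only through one of these channels:*

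- *additive Gaussian noise with a known covariance of norm at most $v$;*
- *four readings at independent, uniformly random, known pixel positions, each with independent mean-zero noise of unknown law and variance at most $v$.*

*(c) (One discriminator.) Take two targets with non-obtuse read-outs that satisfy the assumptions. Suppose their base distributions are within $\zeta$ in $\mathcal W_2$, and their adjacent-resolution moments of degree at most four agree to within $\zeta$. Then their distributions are within $\alpha$ in $\mathcal W_2$.*

The degrees of these polynomials are absolute constants, independent of $L$.

# 3 Learning Algorithm

Fix a margin $\gamma$, a failure probability $\varepsilon$ and a noise bound $\eta$. Put

$$M=\max\{100,d,L,B,1/\gamma,1/\varepsilon\},\qquad\delta=M^2\eta,\qquad\nu=\delta^{1/6},\qquad\Lambda=M^4\nu^{-5}.$$

We have not optimized any exponent. In Model I we first project each observed image onto the ball of radius $B$, which only brings the data closer to the target.

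## 3.1 Learn the Discriminator

For adjacent images $x,y$, let $\phi(x,y)=uu^\top$ with $u=(1,x,y)$. We treat symmetric matrices as vectors under the Frobenius inner product. The operator

$$\Sigma_\ell=\mathbb E\big[\phi(X^\star_{\ell-1},X^\star_\ell)\otimes\phi(X^\star_{\ell-1},X^\star_\ell)\big]$$

consists of moments of degree at most four. In Model I, let $\hat\Sigma_\ell$ be the corresponding empirical average over the data. In Model II, let it be the given estimate, projected onto the positive semidefinite cone. Define

$$P_\ell=\delta^2(\hat\Sigma_\ell+\delta^2I)^{-1},\qquad\|Z\|_{P_\ell}^2=\langle Z,P_\ell Z\rangle,\qquad D_\ell(x,y)=\|\phi(x,y)\|_{P_\ell}^2 .$$

The discriminator is the quartic polynomial $\sum_\ell D_\ell(x_{\ell-1},x_\ell)$.

**Intuition: what does this discriminator measure?** A neuron $s=\mathsf{ReLU}(t)$ satisfies $s(s-t)=0$. Both $s$ and $t$ are affine in $(x,y)$, so this is a quadratic equation on the images. The operator $P_\ell$ is a soft projection onto *all* quadratic equations that the data nearly satisfy. These include the equation of every neuron, and we never need to separate them.

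## 3.2 Propose the Next Resolution

Given $x$, the generator chooses a mean $y$ and a second moment $Y$ for the next image, from the convex set

$$\mathcal C=\{(y,Y):Y\succeq yy^\top,\ \operatorname{tr}Y\le M^2\}.$$

Let $Z(x;y,Y)$ be $\phi(x,y)$ with its block $yy^\top$ replaced by $Y$. It is affine in $(y,Y)$. The routine $\mathsf{Forward}_\ell(x)$ maximizes the concave function

$$\langle c_\ell,y\rangle-\Lambda\|Z(x;y,Y)\|_{P_\ell}\tag{3.1}$$

over $\mathcal C$, deterministically and to additive accuracy $\delta$. It returns $y$.

The vector $c_\ell$ chooses between the two roots of $s(s-t)=0$. ReLU takes the larger root, so $c_\ell$ should reward every neuron. We measure its quality by

$$h_\ell(c;x,y^\circ)=\Big[\max_{(y,Y)\in\mathcal C}\ \|y-y^\circ\|_\infty+\langle c,y-y^\circ\rangle-\Lambda\|Z(x;y,Y)\|_{P_\ell}\Big]_+ .\tag{3.2}$$

This is convex in $c$. The inner maximum is the best of $2d$ concave programs, one for each signed coordinate.

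> **Algorithm 1** ($\mathsf{Train}$). For each $\ell\in[L]$, compute $P_\ell$ and then $c_\ell$ as follows.
>
> - *Model I.* Using fresh samples, run projected stochastic subgradient descent on $\mathbb E_{\mathcal D}\,h_\ell(c;X_{\ell-1},X_\ell)$ over $\|c\|\le M^3$. Let $c_\ell$ be the average iterate.
> - *Model II.* Let $c_\ell$ be $M^3\nu^{-2}$ times the estimate of $\mathbb EX^\star_\ell$.

In Model I this is a min-max game. The generator finds the most convincing wrong image, and $c$ moves away from it and toward the real one. In Model II the *mean image* already suffices, because activations are non-negative.

## 3.3 Correct the Lower Resolutions

A forward step can magnify the incoming error by a large factor. We undo this before taking the next step.

> **Algorithm 2** ($\mathsf{Backward}_\ell$). Keep $x_0$ fixed. Run $\lceil1/\delta\rceil$ steps of gradient descent on $\frac12\sum_{k\le\ell}D_k(x_{k-1},x_k)$, jointly in $x_1,\dots,x_\ell$, with step size $\tau=1/(81M^2)$.

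**Intuition: why revise the coarser images?** A slightly wrong image $x_{\ell-1}$ may point in a direction that the data never explore. The data then do not determine how to continue it. The new term $D_\ell$ detects this, and its gradient moves the earlier images back to where the continuation is known.

## 3.4 Final Algorithm

> **Algorithm 3** (the generator $G$). On input $x_0$, for $\ell=1,\dots,L$:
>
> 1. set $x_\ell\leftarrow\mathsf{Forward}_\ell(x_{\ell-1})$;
> 2. update $x_1,\dots,x_\ell$ by $\mathsf{Backward}_\ell$.
>
> If any image ever has norm above $2M$, stop and output the zero pyramid. Otherwise project each image onto the ball of radius $B$ and output the result.

# 4 Main Theorem and High-Level Proof Plan

**Theorem 4.1** (main). *Assume Setting 2.1. Let $\eta\le(MK)^{-150}$ and $\mathcal W_2(\hat\mu_0,\mu_0)\le M^2\eta$. In either Model I or Model II, Algorithms 1 and 3 run in time $\mathsf{poly}(M/\eta)$. With probability at least $0.99$ over training (always, in Model II), there is a coupling of $\hat X_0\sim\hat\mu_0$ and $X^\star\sim\mathcal D^\star$ such that*

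$$\Pr\big[\|G(\hat X_0)-X^\star\|>M^{13}K\eta\big]\le p(\gamma,K)+\varepsilon .$$

The factor $K$ is necessary, even when the read-outs and the base distribution are known.

**Theorem 4.2** (lower bound). *Assume that there are pseudorandom functions in $\mathsf{NC}^1$. Let $a=a(n)\ge1/\mathsf{poly}(n)$ and an integer $r=r(n)\ge0$ be efficiently computable, with $2^ra\le1$. There is a family of instances of Model I such that:*

- *$d,L,B\le\mathsf{poly}(n)$, the read-outs are coordinate embeddings, and $\mu_0$ is uniform on $\{0,1\}^n$;*
- *$\eta=a\sqrt L$, and every input is $(1,K)$-regular with $K=25\cdot2^r$.*

*No $\mathsf{poly}(n)$-time learner can, on all these instances and with probability $2/3$, produce a polynomial-time sampler whose output $\hat X$ admits a coupling with*

$$\Pr\Big[\|\hat X-X^\star\|<\frac{K\eta}{50\sqrt L}\Big]\ge0.9 .$$

The proof of Theorem 4.1 uses three more scales:

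$$\omega=M^3\delta,\qquad\rho=M^{11}K\delta=M^{13}K\eta,\qquad\sigma=\frac1{KM^6}.$$

Here $\omega$ bounds the residual of a typical true pyramid, $\rho$ is the accuracy we maintain, and $\sigma/10$ is the radius from which backward correction converges. The hypothesis on $\eta$ implies

$$\nu\le M^{-24}K^{-2},\qquad\omega\le\rho\le\sigma/100.\tag{4.1}$$

The first lemma says that the discriminator detects violations of every quadratic equation of the target, while accepting most true pairs.

**Lemma B.1** (discriminator). *With probability $0.995$ (always, in Model II), the following hold for every $\ell$, where $\phi^\star=\phi(X^\star_{\ell-1},X^\star_\ell)$.*

*(a) For all symmetric $Q$ and $Z$,* $\ \langle Q,Z\rangle^2\le2\big(\|Q\|_F^2+\delta^{-2}\,\mathbb E\langle Q,\phi^\star\rangle^2\big)\|Z\|_{P_\ell}^2$.

*(b)* $\mathbb E\,D_\ell(X^\star_{\ell-1},X^\star_\ell)\le M^3\delta^2$.

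We condition on this event from now on. Below, $x^\star$ denotes a pyramid produced by the target. The next two lemmas show that the forward step is roughly correct.

**Lemma C.1** (choice of root). *With probability $0.995$ (always, in Model II), $\mathbb E\,h_\ell(c_\ell;X^\star_{\ell-1},X^\star_\ell)\le M^{11}\nu$ for every $\ell$.*

**Lemma C.2** (forward step). *If $\|x-x^\star_{\ell-1}\|\le\rho$ and $D_\ell(x^\star_{\ell-1},x^\star_\ell)\le\rho^2$, then*

$$\|\mathsf{Forward}_\ell(x)-x^\star_\ell\|_\infty\le h_\ell(c_\ell;x^\star_{\ell-1},x^\star_\ell)+14M\Lambda\rho .$$

The central lemma transfers the stability of the unknown network to the learned discriminator. Fix $\ell$ and define $R(x)=\big(P_k^{1/2}\phi(x_{k-1},x_k)\big)_{k\le\ell}$, so that Algorithm 2 descends on $\frac12\|R\|^2$. Write $R'$ for the derivative of $R$.

**Lemma D.1** (stability gives curvature). *If $x_0^\star$ is regular, then $\|R'(x^\star)e\|\ge\sigma\|e\|$ for every $e=(0,e_1,\dots,e_\ell)$.*

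**Lemma D.2** (backward correction). *Suppose that $x^\star_0$ is regular, $\|R(x^\star)\|\le\omega$ and $\|x_0-x_0^\star\|\le\omega$. If $\mathsf{Backward}_\ell$ starts within $\sigma/10$ of $(x_0^\star,\dots,x^\star_\ell)$, then all its images keep norm at most $2M$, and it ends within $\rho$ of that point.*

So each forward step raises the error from $\rho$ to at most $\sigma/10$, and each backward step returns it to *the same* $\rho$. The exceptional events depend only on the true pyramid and the base sample, so failure probabilities do not compound either.

# 5 Discussion: Learning Hierarchical Generative Models from Imperfect Data

For generators with forward super-resolution, the cost of misspecification is governed by the sensitivity $K$ of the target. Depth itself costs only a polynomial factor. Several questions remain.

- **Larger adversarial errors.** Random noise may be polynomially large, but adversarial noise must be inverse polynomial, with a large exponent. We do not obtain a dimension-free guarantee.
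- **Inputs near a kink.** Lemma D.1 uses the margin $\gamma$. We do not know whether a global Lipschitz bound on all compositions of layers would suffice.
- **Correction of weights.** Our generator corrects its activations while sampling. It is open whether gradient descent ascent on the weights of a standard generator achieves the same guarantee. We also do not prove that every forward-only method fails.

# Appendix I: Some Missing Details

## A More on Related Works

**Learning layered models.** Ge, Kuditipudi, Li and Wang [9] learn a single map $\mathbf W\,\mathsf{ReLU}(\mathbf Vx)$ from moments of order four, also through a quadratic identity satisfied by a neuron. They need symmetric inputs and a non-degeneracy condition. Bakshi, Jayaram and Woodruff [10] give polynomial-time algorithms for Gaussian inputs. Hidden layers of a generator are typically neither symmetric nor Gaussian. Recent results on deep hierarchies include [7, 11], and a spectral form of backward coupling is studied in [12].

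**Error amplification.** Besides [8], amplification has been studied for autoregressive models [13] and diffusion models [14]. Guarantees in Hellinger distance do not apply here, because an arbitrarily small shift of a deterministic layer makes that distance maximal. Training GANs on corrupted measurements was proposed in [15].

**Origins of our tools.**

- The function $D_\ell$ is a regularized Christoffel polynomial. Recovering a function by minimizing such a polynomial, or another learned polynomial, is due to [16, 17].
- The semidefinite relaxation of $s(s-t)=0$ comes from the verification of known networks [18]. The loss (3.2) is a structured hinge loss [19].
- For *known* dynamics, descending on the residual of a whole trajectory is a classical noise-reduction method [20]. Gradually lengthening the trajectory is used in data assimilation [21].
- The calculation in Lemma D.2 follows the analysis of Landweber iteration [22].
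- Pseudorandom functions were used to prove hardness of distribution learning in [23].

# Appendix II: Complete Proofs

We use $M\ge100$, $m_\ell\le M$ and $\|Z\|_{P_\ell}\le\|Z\|_F$ throughout. If all images have norm at most $2M$, then $\|(1,x,y)\|\le3M$, and so

$$\|\phi(x,y)-\phi(x',y')\|_F\le6M\|(x,y)-(x',y')\|.\tag{II.1}$$

When the layer is fixed, we drop its index. Then $a_i$ and $v_i$ are the rows of $\mathbf W^+$ and $\mathbf V$, the $w_i$ are the columns of $\mathbf W$, and $\Pi=\mathbf I-\mathbf W\mathbf W^+$.

## B Learning the Discriminator

*Proof of Lemma B.1.* We first show that

$$\hat\Sigma\preceq2\Sigma+\delta^2I\qquad\text{and}\qquad\Sigma\preceq2\hat\Sigma+\delta^2I .\tag{B.1}$$

In Model II, the estimate has Frobenius error at most $(2d+1)^2\eta^2\le\delta^2$. Projection onto the semidefinite cone does not increase this error, so (B.1) follows.

In Model I, couple $X\sim\mathcal D$ with $X^\star$ so that $\mathbb E\|X-X^\star\|^2\le\eta^2$. By (II.1),

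$$\mathbb E\langle Q,\phi(X_{\ell-1},X_\ell)\rangle^2\le2\,\mathbb E\langle Q,\phi^\star\rangle^2+72M^2\eta^2\|Q\|_F^2 ,$$

and the same holds with $X$ and $X^\star$ exchanged. The samples are bounded. By Chebyshev's inequality, $\mathsf{poly}(M/\eta)$ of them estimate all $L$ operators of the data to Frobenius error $\eta^2$, with probability $0.995$. Since $(72M^2+2)\eta^2\le\delta^2$, we again get (B.1).

For (a), Cauchy–Schwarz gives $\langle Q,Z\rangle^2\le\langle Q,P^{-1}Q\rangle\|Z\|_P^2$. By (B.1), $P^{-1}=I+\delta^{-2}\hat\Sigma\preceq2I+2\delta^{-2}\Sigma$.

For (b), the expectation equals $\operatorname{tr}(P\Sigma)\le2\operatorname{tr}\big(P(\hat\Sigma+\delta^2I)\big)$. The space of symmetric matrices has dimension $(2d+1)(d+1)$, so this is at most $2(2d+1)(d+1)\delta^2\le M^3\delta^2$. ∎

Define symmetric matrices $Q_i$ and $N_w$ by

$$\langle Q_i,\phi(x,y)\rangle=\langle a_i,y\rangle\big(\langle a_i,y\rangle-\langle v_i,x\rangle+b_i\big),\qquad\langle N_w,\phi(x,y)\rangle=\langle w,y\rangle .$$

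They satisfy $\|Q_i\|_F\le\sqrt3M^2$ and $\|N_w\|_F\le\|w\|$. The first polynomial vanishes on the target. So does the second, when $w$ is orthogonal to the range of $\mathbf W$. Lemma B.1(a) therefore gives, for every symmetric $Z$,

$$|\langle Q_i,Z\rangle|\le4M^2\|Z\|_P,\qquad|\langle N_w,Z\rangle|\le2\|Z\|_P\quad\text{for unit }w\perp\operatorname{range}\mathbf W.\tag{B.2}$$

## C The Forward Step

### C.1 Proof of Lemma C.1

Fix a true pair $(x^\star,y^\star)$, with pre-activations $t_i$ and activations $s_i=\mathsf{ReLU}(t_i)=\langle a_i,y^\star\rangle$. For $(y,Y)\in\mathcal C$, put

$$Z=Z(x^\star;y,Y),\qquad z=\|Z\|_P,\qquad\hat s_i=\langle a_i,y\rangle,\qquad\Delta_i=\hat s_i-s_i .$$

Since $Y\succeq yy^\top$, we have $\langle Q_i,Z\rangle\ge\hat s_i(\hat s_i-t_i)$. If $\Delta_i>0$, both factors on the right are at least $\Delta_i$. Hence (B.2) yields

$$\Delta_i\le2M\sqrt z,\qquad\|\Pi y\|\le2z.\tag{C.1}$$

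Let $c$ lie in the range of $\mathbf W$, and put $\lambda_i=\langle c,w_i\rangle$. Because $y-y^\star=\sum_i\Delta_iw_i+\Pi y$, the expression maximized in (3.2) is at most

$$\sum_i\big(M|\Delta_i|+\lambda_i\Delta_i\big)+2z-\Lambda z.\tag{C.2}$$

By (C.1), a neuron with $\lambda_i\ge M$ contributes at most $2\lambda_i[\Delta_i]_+\le4M\lambda_i\sqrt z$ to the sum. We will also use the inequality $A\sqrt z-\Lambda z/2\le A^2/(2\Lambda)$.

**Model I.** Take $c^\star=M\sum_ia_i$. Then $\|c^\star\|\le M^3$ and every $\lambda_i$ equals $M$. So (C.2) is at most $4M^3\sqrt z-\Lambda z/2$, which gives

$$h(c^\star;x^\star,y^\star)\le8M^6/\Lambda\le8M^2\nu .$$

By (II.1), $h$ is $6M\Lambda$-Lipschitz in $x$. It is $(1+\|c\|)$-Lipschitz in $y^\circ$. For $\|c\|\le M^3$, its expectations under $\mathcal D$ and $\mathcal D^\star$ thus differ by at most $7M\Lambda\eta=7M^3\nu$.

Solving (3.2) to accuracy $\delta$ gives a $\delta$-subgradient in $c$, namely $y-y^\circ$, or $0$ if the value found is negative. Its norm is at most $2M$. After $T$ steps, the standard bound for averaged projected stochastic subgradient descent gives expected suboptimality $O(M^4/\sqrt T)+\delta$. This is at most $2\delta$ for some $T=\mathsf{poly}(M/\eta)$.

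By Markov's inequality, all layers have suboptimality at most $\nu$, except with probability $2L\delta/\nu\le0.005$. In that case

$$\mathbb E_{\mathcal D^\star}h(c_\ell)\le8M^2\nu+14M^3\nu+\nu\le M^{11}\nu .$$

**Model II.** Take $\bar c=M^3\nu^{-2}\,\mathbb EX^\star_\ell$. The columns are non-obtuse, $s_j\ge0$, and $\|w_i\|\ge1/M$. Therefore

$$M\nu^{-2}\,\mathbb Es_i\ \le\ \lambda_i=M^3\nu^{-2}\sum_j\langle w_i,w_j\rangle\,\mathbb Es_j\ \le\ M^5\nu^{-2}.$$

The neurons with $\lambda_i\ge M$ contribute at most $4M^7\nu^{-2}\sqrt z$ to (C.2) in total.

Call the other neurons *rare*. The vector $\bar c$ rewards them too little, but the discriminator controls them directly. A rare neuron has $\mathbb Es_i\le\nu^2$ and $s_i\le M^2$, so $\mathbb Es_i^2\le M^2\nu^2$. Lemma B.1(a), applied to $N_{a_i}$, gives

$$\hat s_i^2\le2(M^2+M^2\nu^{-10})z^2,\qquad\text{so}\qquad|\hat s_i|\le2M\nu^{-5}z .$$

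Each rare neuron contributes at most $2M|\Delta_i|\le2M(s_i+|\hat s_i|)$. Together they contribute at most $2M\sum_{i\text{ rare}}s_i+4M^3\nu^{-5}z$. Since $4M^3\nu^{-5}+2\le\Lambda/2$, we obtain

$$h(\bar c;x^\star,y^\star)\le2M\sum_{i\text{ rare}}s_i+\frac{16M^{14}\nu^{-4}}{2\Lambda}.$$

Taking expectations gives $\mathbb E\,h(\bar c)\le2M^2\nu^2+8M^{10}\nu$. Finally, $h$ is $2M$-Lipschitz in $c$, and $\|c_\ell-\bar c\|\le M^3\nu^{-2}\delta=M^3\nu^4$. Thus $\mathbb E\,h(c_\ell)\le M^{11}\nu$. ∎

### C.2 Proof of Lemma C.2

Write $(x^\star,y^\star)=(x^\star_{\ell-1},x^\star_\ell)$. Let $(y,Y)$ be the computed point, and let $S$ be its value in (3.1). The point $(y^\star,y^\star y^{\star\top})$ lies in $\mathcal C$, and $\|\phi(x,y^\star)\|_P\le(6M+1)\rho$ by (II.1). Hence

$$S\ge\langle c_\ell,y^\star\rangle-(6M+1)\Lambda\rho-\delta .$$

On the other hand, the definition of $h$ and its Lipschitz bound give

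$$\|y-y^\star\|_\infty+S-\langle c_\ell,y^\star\rangle\le h(c_\ell;x,y^\star)\le h(c_\ell;x^\star,y^\star)+6M\Lambda\rho .$$

Combine the two inequalities and use $\delta\le\rho$. ∎

## D Backward Correction

### D.1 Proof of Lemma D.1: Stability Gives Curvature

Let $Z_k$ be the derivative of $\phi$ at $(x^\star_{k-1},x^\star_k)$ in the direction $(e_{k-1},e_k)$. Put $z_k=\|Z_k\|_{P_k}$, so that $\sum_kz_k^2=\|R'(x^\star)e\|^2$.

Consider neuron $i$ of layer $k$. Its polynomial is a product of two affine factors. At the true pair, these factors equal $(t_i,0)$ if $t_i>0$, and $(0,|t_i|)$ if $t_i<0$. In both cases the product rule gives

$$\langle Q_i,Z_k\rangle=|t_i|\,\big(\langle a_i,e_k\rangle-\mathbb 1_{t_i>0}\langle v_i,e_{k-1}\rangle\big).$$

Now use $|t_i|\ge1/M$ and (B.2). Every coordinate of $\mathbf W_k^+e_k-\mathrm{diag}(\mathbb 1_{t_k>0})\mathbf V_ke_{k-1}$ has absolute value at most $4M^3z_k$. Also $\langle N_w,Z_k\rangle=\langle w,e_k\rangle$, so $\|\Pi e_k\|\le2z_k$. Since $e_k=\mathbf W_k\mathbf W_k^+e_k+\Pi e_k$, we get

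$$e_k=\mathbf J_ke_{k-1}+\xi_k,\qquad\|\xi_k\|\le(4M^{4.5}+2)z_k\le M^5z_k .$$

This recursion involves the *true* Jacobians. As $e_0=0$, it unrolls to $e_k=\sum_{j\le k}\mathbf J_k\cdots\mathbf J_{j+1}\xi_j$. By regularity,

$$\|e_k\|\le KM^5\sum_jz_j\le KM^5\sqrt L\,\|R'(x^\star)e\| .$$

Summing squares over $k$ gives $\|e\|\le KM^5L\,\|R'(x^\star)e\|\le\sigma^{-1}\|R'(x^\star)e\|$. ∎

### D.2 Proof of Lemma D.2: Optimization using Gradient Descent

The map $R$ is quadratic, so $R(x+e)=R(x)+R'(x)e+R_2(e)$. Put $u_k=(1,x_{k-1},x_k)$ and $f_k=(0,e_{k-1},e_k)$. The $k$-th blocks of $R'(x)e$ and $R_2(e)$ are $P_k^{1/2}(u_kf_k^\top+f_ku_k^\top)$ and $P_k^{1/2}(f_kf_k^\top)$. Since $\sum_k\|f_k\|^2\le2\|e\|^2$, we have

$$\|R_2(e)\|\le2\|e\|^2,\qquad\|R'(x)-R'(x')\|\le3\|x-x'\|,\qquad\|R'(x)\|\le9M,\tag{D.1}$$

where the last bound assumes that all images have norm at most $2M$.

Let $x^\circ=(x_0,x_1^\star,\dots,x^\star_\ell)$. By (II.1), $\|R(x^\circ)\|\le10M\omega$. Let $x$ be the current iterate, put $e=x-x^\circ$, and suppose $\|e\|\le\sigma/10$. This holds at the start.

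Let $H$ be the restriction of $R'(x)$ to the variables $x_1,\dots,x_\ell$. Lemma D.1, (D.1) and (4.1) give

$$\|He\|\ge\big(\sigma-3\|e\|-3\omega\big)\|e\|\ge\tfrac23\sigma\|e\| .$$

The identity $R(x^\circ)=R(x)-He+R_2(e)$ gives

$$\|R(x)-He\|^2\le200M^2\omega^2+8\|e\|^4\le200M^2\omega^2+0.08\,\sigma^2\|e\|^2 .$$

One step replaces $e$ by $e^+=e-\tau H^\top R(x)$. Because $\tau\|H\|^2\le1$,

$$\begin{aligned}\|e^+\|^2&\le\|e\|^2-2\tau\langle R(x),He\rangle+\tau\|R(x)\|^2\\&=\|e\|^2-\tau\|He\|^2+\tau\|R(x)-He\|^2\\&\le(1-\theta)\|e\|^2+\theta F,\end{aligned}$$

where $\theta=\tau\sigma^2/3$ and $F=600M^2\omega^2/\sigma^2$.

We have $F=600\rho^2/M^2\le\rho^2/4\le(\sigma/10)^2$. So the bound $\|e\|\le\sigma/10$ persists, and all images keep norm at most $2M$. By (4.1), $\theta\ge\nu$. After $\lceil\nu^{-6}\rceil$ steps,

$$\|e\|^2\le\exp(-\nu^{-5})+F\le\omega^2+\rho^2/4 .$$

Adding $\|x_0-x_0^\star\|^2\le\omega^2$ leaves the total below $\rho^2$. ∎

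## E Putting All Together

### E.1 Proof of Theorem 4.1

Condition on the events of Lemmas B.1 and C.1. Couple the base images so that $\mathbb E\|\hat X_0-X_0^\star\|^2\le\delta^2$. Call an outcome *good* if $X_0^\star$ is regular and

$$\|\hat X_0-X^\star_0\|\le\omega,\qquad\sum_\ell D_\ell(X^\star_{\ell-1},X^\star_\ell)\le\omega^2,\qquad\sum_\ell h_\ell(c_\ell;X^\star_{\ell-1},X^\star_\ell)\le M^{14}\nu .$$

By Markov's inequality, each of these three conditions fails with probability at most $M^{-2}$. As $3M^{-2}\le\varepsilon$, an outcome is good with probability at least $1-p(\gamma,K)-\varepsilon$.

Fix a good outcome. We claim that after stage $\ell$, the generated pyramid is within $\rho$ of $(X_0^\star,\dots,X^\star_\ell)$. This holds for $\ell=0$. Suppose it holds for $\ell-1$. By Lemma C.2 and (4.1), the proposed image has Euclidean error at most

$$\sqrt M\,\big(M^{14}\nu+14M\Lambda\rho\big)\le15M^{16.5}K\nu\le15M^{-1.5}\sigma\le\sigma/50 .$$

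The extended pyramid is therefore within $\rho+\sigma/50\le\sigma/10$ of the truth. Lemma D.2 proves the claim for $\ell$, and shows that the algorithm does not stop early. The final projection cannot increase the error.

For the running time, each concave program has size $\mathsf{poly}(d)$ and a $\mathsf{poly}(M/\eta)$-Lipschitz objective over the fixed compact set $\mathcal C$. The ellipsoid method solves it to accuracy $\delta$ in polynomial time. All iteration counts are $\mathsf{poly}(M/\eta)$. ∎

### E.2 Proof of Theorem 2.4

Choose

$$\varepsilon=\frac{\alpha^2}{128B^2(L+1)},\qquad\gamma=\frac1K=\frac\varepsilon{2\kappa},\qquad\eta=(MK)^{-150},\qquad\zeta=\frac{\eta^2}{M^4}.$$

Then $p(\gamma,K)\le\varepsilon$. All generated and true images have norm at most $B$. So whenever the conclusion of Theorem 4.1 holds,

$$\mathcal W_2(G_\#\hat\mu_0,\mathcal D^\star)\le M^{13}K\eta+2B\sqrt{2(L+1)\varepsilon}\le\alpha/2.\tag{E.1}$$

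**(a)** Apply (E.1) in Model I, and use $\zeta\le\alpha/2$.

**(b)** Moments of degree at most four under $\mathcal D$ and $\mathcal D^\star$ differ by at most $4M^3\zeta\le\eta^2/2$. It suffices to give unbiased estimators of the moments of $\mathcal D$ with variance $\mathsf{poly}(M,v)$. Averaging polynomially many of them then puts us in Model II, with probability $0.99$.

For Gaussian noise, we observe $X+\xi$ and draw an independent copy $\xi'$ of $\xi$. We have $\mathbb E\exp\big(q^\top(\xi+\mathrm i\xi')\big)=1$ for every vector $q$, so all moments of $\xi+\mathrm i\xi'$ of positive degree vanish. Hence the real part of a monomial in $X+\xi+\mathrm i\xi'$ is unbiased for that monomial in $X$.

For four readings, any given tuple of positions appears with probability $(d(L+1))^{-4}$. When it appears, the product of any subset of the readings is unbiased for the corresponding moment. In both channels the variance is polynomial.

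**(c)** Run the algorithm on the exact moments of the first target, using its base distribution as $\hat\mu_0$. These are valid Model II inputs for both targets, and the algorithm is deterministic. By (E.1), the one distribution $G_\#\hat\mu_0$ is within $\alpha/2$ of each. ∎

### E.3 A Gaussian Base

**Fact E.1.** *If $\mu_0$ is within $\eta$ of a Gaussian in $\mathcal W_2$, then in either model the learner can construct $\hat\mu_0$ with $\mathcal W_2(\hat\mu_0,\mu_0)\le M^2\eta$.*

*Proof.* Let $\mu$ be $\mu_0$ in Model II, and the law of the projected coarsest data image in Model I. It is within $2\eta$ of a Gaussian. Gelbrich's inequality [24] says that replacing two laws by the Gaussians with the same means and covariances does not increase $\mathcal W_2$. So $\mu$ is within $4\eta$ of $\mathcal N(m,C)$, where $m$ and $C$ are its mean and covariance.

Moments of accuracy $\eta^2$ give $\hat m$ and $\hat C\succeq0$ with $\|\hat m-m\|\le\sqrt d\,\eta^2$ and trace-norm error $\|\hat C-C\|_1\le3M^2\eta^2$. The Powers–Størmer inequality $\|\hat C^{1/2}-C^{1/2}\|_F^2\le\|\hat C-C\|_1$ [25] puts $\mathcal N(\hat m,\hat C)$ within $2M\eta$ of $\mathcal N(m,C)$. Its distance to $\mu_0$ is at most $(2M+5)\eta\le M^2\eta$. ∎

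## F Proof of Theorem 4.2

We hide a pseudorandom computation below the noise level and then amplify its result.

Let $F:\{0,1\}^n\to\{0,1\}$ be drawn from a pseudorandom family in $\mathsf{NC}^1$. Such families exist under the decisional Diffie–Hellman assumption [26]. By Barrington's theorem [27], $F$ is computed by a width-5 permutation branching program of length $N=\mathsf{poly}(n)$. Step $j$ reads an input bit $\beta_j$ and applies a permutation $\pi_{j,\beta_j}$. Starting from state $1$, the program ends in state $1+F(x)$. By padding with identity steps, we make $N$ and the reading order independent of the key.

**The target.** Level $0$ is $u_0=x$. Level $j\in[N+1]$ holds $u_j=\mathsf{ReLU}(\mathbf 1-2u_{j-1})$ and two blocks $h_j^0,h_j^1\in\mathbb R^5$. The vector $u_j$ alternates between $\mathbf 1-x$ and $x$, so $\beta_j$ is affine in $u_j$.

Put $H_j=h_j^0+h_j^1$. Use biases to set $h_1^0=\mathsf{ReLU}(\mathbf 1+a\mathbf e_1)$ and $h_1^1=\mathsf{ReLU}(-\mathbf 1)$. For $j\in[N]$, let

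$$h^0_{j+1}=\mathsf{ReLU}\big(\pi_{j,0}H_j-3\beta_j\mathbf 1\big),\qquad h^1_{j+1}=\mathsf{ReLU}\big(\pi_{j,1}H_j-3(1-\beta_j)\mathbf 1\big).$$

By induction, the selected block equals $\mathbf 1+a\mathbf e_{\text{state}}$ and the other block is zero. The last $r+1$ levels are the scalars

$$g_0=\mathsf{ReLU}([H_{N+1}]_2),\qquad g_k=\mathsf{ReLU}(2g_{k-1}-1),$$

so $g_k=1+2^kaF(x)$. Every pre-activation has absolute value at least $1$, and $B=O(\sqrt n)$.

**Stability.** Propagate a unit tangent vector from any level. Its $u$-component has norm at most $1$ there and at most $2$ one level later. It is zero afterwards, because each $u$-neuron is inactive at one of any two consecutive levels.

The $H$-component starts with norm at most $\sqrt2$. At each step it is permuted, and receives a term of norm at most $3\sqrt5$ times the norm of the $u$-component. So its norm stays below $\sqrt2+9\sqrt5<22$. The last levels multiply it by at most $2^r$. Every input is therefore $(1,25\cdot2^r)$-regular.

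**The data.** Obtain $\mathcal D$ by deleting the term $a\mathbf e_{\text{state}}$ from levels $1,\dots,N+1$. This moves each pyramid by at most $a\sqrt L=\eta$. The resulting pyramid can be computed from $(x,F(x))$ without the key.

**The reduction.** Suppose a learner as in the theorem exists. Given an oracle $O$, simulate its training data by querying $O$ at uniform inputs, and draw $\hat X$ from the learned sampler. Enforce the polynomial time bounds on both, and reject if they are exceeded. Round $\hat X_0$ to a string $x'$. Round the last level to the nearer of $1$ and $1+2^ra$, obtaining a bit $\beta'$. Accept if $x'$ has not been queried and $O(x')=\beta'$.

If $O$ is a random function, we accept with probability at most $1/2$.

Now let $O=F$, and condition on a successful training run. With probability at least $0.9$, $\hat X$ is at distance less than $K\eta/(50\sqrt L)=2^ra/2\le1/2$ from $X^\star$. Then $x'=X_0^\star$ and $\beta'=F(x')$. Since $X_0^\star$ is uniform, it was queried with probability at most $\mathsf{poly}(n)/2^n$. So we accept with probability at least $\frac23\cdot0.9-o(1)=0.6-o(1)$. This contradicts pseudorandomness. ∎
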